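# WHEN DOES COMPRESSED SENSING MATCH ADAPTIVE SAMPLING? SHARP RATES FOR CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive sampling (CS) fixes its projections in advance, while adaptive sampling (AS) chooses each one after seeing the earlier samples. This paper compares their minimax rates in Gaussian noise, over all compact convex signal classes and at every polynomial SNR. The comparison is governed by the exponent $\gamma$ of the metric entropy. If $\gamma\le 1$, a multiscale Rademacher design has the optimal rate at every SNR. If $1<\gamma<2$, it has the optimal rate above an explicit SNR threshold. Below that threshold there are classes on which adaptive point samples beat every non-adaptive design polynomially. If $\gamma\ge2$, no polynomial SNR suffices in general. For fixed noise we find all possible pairs of adaptive and non-adaptive rates. The largest gain in the exponent of the mean square error is $1/3$ for convex classes and $1/12$ for symmetric convex classes. There is no gain when the error decays like $k^{-1/2}$ or faster in the number $k$ of samples.

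## 1. INTRODUCTION

Compressive sampling acquires a signal through projections chosen before any data are seen. It recovers many signals from few samples [1], also in noise [2]. Adaptive sampling uses feedback, which improves the rate of convergence of point sampling for piecewise constant functions [3]. Castro, Haupt and Nowak [4] showed that CS nearly matches AS for step functions and boundary fragments when the SNR is high. They raised the question of whether CS is optimal in noise, and in more general signal spaces.

Later answers concern particular classes. Arias-Castro, Candès and Davenport [5] proved that adaptivity gains at most a logarithmic factor for sparse vectors. It can gain much more for structured supports [6, 7]. Optimal designs in noise are also well studied for ellipsoids [8].

General comparisons are available for exact data. On symmetric convex classes, deterministic adaptivity gains at most a factor of two [9]. Krieg, Novak and Ullrich [10, 11] showed that, on any convex class, adaptivity and randomization gain at most a factor of order $\sqrt k$ in Hilbert norm over $2k$ fixed measurements. These results count exact linear functionals, so they do not account for the sensing energy needed to overcome noise.

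Which convex classes can be sampled in noise without feedback at no loss in rate, and at what SNR? We give conditions in terms of entropy alone, show that they cannot be improved, and find the largest loss when they fail. The difficulty is that a random unit vector in dimension $n$ captures only a fraction $1/n$ of the signal energy. We overcome it by splitting an arbitrary convex class into orthogonal pieces whose entropy falls as their dimension grows.

## 2. COMPRESSIVE AND ADAPTIVE SAMPLING OF CONVEX CLASSES

Signals are elements of real $\ell_2$, which covers both $\mathbb R^n$ and $L^2[0,1]^d$. A *class* is a compact set $\mathcal F\subset\ell_2$ with more than one point. We observe

$$y_j=\langle\phi_j,f\rangle+w_j,\qquad \|\phi_j\|\le1,\qquad j=1,\dots,k,$$

where the $w_j$ are i.i.d. $N(0,\sigma^2)$. In an adaptive scheme, $\phi_j$ is a measurable function of an independent random seed and of $y_1,\dots,y_{j-1}$. In a non-adaptive scheme it depends on the seed only. Active learning with point samples is the case in which every $\phi_j$ is a coordinate vector. Let $R_{\rm ad}(k,\sigma)$ and $R_{\rm na}(k,\sigma)$ be the infima of $\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2$ over the two kinds of schemes and all estimators.

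To describe the SNR, fix $\tau\ge1$ and put $\sigma_k^2=k^{1-\tau}$. Thus $\tau=1$ is fixed noise, and large $\tau$ is high SNR. The adaptive and non-adaptive *exponents* are

$$a=\liminf_{k\to\infty}\frac{-\log R_{\rm ad}(k,\sigma_k)}{\log k},\qquad b=\liminf_{k\to\infty}\frac{-\log R_{\rm na}(k,\sigma_k)}{\log k}.$$

Let $H(S,\epsilon)$ be the logarithm of the least number of closed $\epsilon$-balls covering $S$. The *entropy exponent* of $\mathcal F$ is the infimum of the $\gamma>0$ for which, with some $C_0$,

$$H(\mathcal F,\epsilon)\le C_0\,\epsilon^{-\gamma}\quad\text{for all }\epsilon>0.\tag{1}$$

Define

$$A(\gamma)=\min\Big\{\frac2\gamma,\ \frac{\tau}{1+\gamma}\Big\},\qquad B(\gamma)=\min\Big\{A(\gamma),\ \tau\Big(1-\frac\gamma2\Big)_+\Big\}.$$

**Theorem 1.**

*(i) For every convex class with entropy exponent $\gamma$, and every $\tau\ge1$,*
$$B(\gamma)\le b\le a\le A(\gamma).$$

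*(ii) If a convex class satisfies (1) with $\gamma<1$, then for all $k\ge1$ and $\sigma\ge0$,*
$$R_{\rm na}(k,\sigma)\le C(C_0,\gamma)\left[k^{-2/\gamma}+(\sigma^2/k)^{1/(1+\gamma)}\right].$$

*(iii) For every $0<\gamma<\infty$, some convex class with entropy exponent $\gamma$ has $a=A(\gamma)$ and $b=B(\gamma)$ for all $\tau\ge 1$. Its adaptive exponent is attained by point samples.*

Hence CS has the optimal exponent on all convex classes with a given finite entropy exponent $\gamma$ if and only if

$$\gamma\le1,\qquad\text{or}\qquad 1<\gamma<2\ \text{ and }\ \tau\ge\frac4{\gamma(2-\gamma)}.$$

Part (ii) joins the noiseless and noisy bounds in one formula, with no logarithms and no dependence on the ambient dimension.

At fixed noise the two exponents can be compared without mentioning entropy. Symmetry, meaning $\mathcal F=-\mathcal F$, changes the answer. Define $\psi_c$ and $\psi_s$ as follows.

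| Range | $\psi_c(a)$ | $\psi_s(a)$ |
|---|---|---|
| $1/2\le a<1$ | $a$ | $a$ |
| $1/3\le a\le 1/2$ | $(3a-1)/(2a)$ | $a/(2-2a)$ |
| $0<a\le1/3$ | $0$ | $2a/(3-a)$ |

**Theorem 2.** *Let $\tau=1$ and $0<a<1$. A convex class with exponents $(a,b)$ exists if and only if $\psi_c(a)\le b\le a$. A symmetric convex class with these exponents exists if and only if $\psi_s(a)\le b\le a$.*

*Moreover, for every convex class and every $\alpha\in(1/2,1)$, the bound $R_{\rm ad}(k,1)=O(k^{-\alpha})$ implies $R_{\rm na}(k,1)=O(k^{-\alpha})$.*

The largest values of $a-b$ are therefore $1/3$ and $1/12$, both attained at $a=1/3$.

## 3. SAMPLING AND RECONSTRUCTION ALGORITHM

Write $N(K,E)$ for the least number of translates of $E$ covering $K$, and $\mathbb B_U$ for the unit ball of a subspace $U$. We use the following result.

**Pisier's theorem** [12]. *For each $0<p<2$ there is a constant $c_p$ such that every symmetric convex body $K\subset\mathbb R^n$ admits a centered ellipsoid $E$ with*

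$$\max\{N(K,tE),\,N(E,tK)\}\le\exp(c_p\,n\,t^{-p})\quad\text{for all }t\ge1.\tag{2}$$

Let $\mathcal F$ be convex and satisfy (1) with $\gamma<2$. Fix $\delta>0$ so small that

$$q=2/\gamma-1-3\delta>0,$$

and put $p=2-\gamma\delta$. Given a target accuracy $r\in(0,1)$, let $d=\lceil r^{-\gamma}\rceil$.

*Splitting.* By compactness, for some $J$ there is a subspace $U_J$ of dimension $2^Jd$ within distance $r$ of every $f\in\mathcal F$. For $i=J,\dots,1$, suppose that $U_i$ has dimension $n=2^id$. With $\Pi$ denoting orthogonal projection, form the symmetric convex body

$$K_i=\Pi_{U_i}(\mathcal F-\mathcal F)+n^{-1/\gamma}\,\mathbb B_{U_i}.$$

Take an ellipsoid $E_i\subset U_i$ satisfying (2) for $K_i$. Let $U_{i-1}$ be the span of its $n/2$ longest axes, and $W_i$ the span of the others. Finally set $W_0=U_0$. The spaces $W_0,\dots,W_J$ are orthogonal and sum to $U_J$. Write $\Pi_i=\Pi_{W_i}$. Repeated halving of this kind is a familiar device in convex geometry; see Milman and Pisier [13].

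*Sampling.* Put $r_i=C_1 2^{-\delta i}r$, with $C_1$ from Lemma 2 below, and let $h_i=H(\Pi_i\mathcal F,r_i)$ and $d_i=\dim W_i$. Take

$$m_i=\big\lceil192\,h_i\,(1+d_i\sigma^2/r_i^2)\big\rceil$$

samples with independent vectors whose coordinates, in an orthonormal basis of $W_i$, are i.i.d. $\pm1/\sqrt{d_i}$. This design depends on the class but not on the observations.

*Reconstruction.* Estimate $\Pi_if$ by least squares over the centers of a minimal $r_i$-cover of $\Pi_i\mathcal F$ in $W_i$. Add these estimates.

## 4. PROOF OF THEOREM 1

Constants $C$ may depend on the fixed parameters, but not on $r,k,\sigma,i$ or $J$. The notation $\tilde O$ also hides powers of $\log(1/r)$ as $r\to0$.

We begin with some standard facts. Let $\mathbb P_f$ be the law of the seed and the samples, and let $M_f=\mathbb E_f\sum_j\phi_j\phi_j^T$. This positive operator has trace at most $k$. For a non-adaptive scheme it does not depend on $f$. The chain rule for relative entropy gives

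$$D(\mathbb P_f\|\mathbb P_g)=\frac{\langle M_f(f-g),f-g\rangle}{2\sigma^2}.\tag{3}$$

If $f-g=2\Delta e$ with $\|e\|=1$, and (3) is at most $1/2$, then Pinsker's inequality gives

$$\tfrac12\mathbb E_f\langle\hat f-f,e\rangle^2+\tfrac12\mathbb E_g\langle\hat f-g,e\rangle^2\ge\Delta^2/4.\tag{4}$$

Suppose that schemes of one kind reach risk $\tilde O(r^2)$ with $\tilde O(r^{-u}+\sigma^2r^{-v})$ samples. Substituting $r^2=k^{-c}$ shows that their exponent is at least

$$\min\{2/u,\ 2\tau/v\}.\tag{5}$$

Any $n$ specified coordinates can be estimated with total mean square error $r^2$ from $n+\sigma^2n^2/r^2$ point samples, by averaging. Finally, each exponent of a product of two classes is the smaller of the corresponding exponents of the factors. One inequality follows by splitting the samples, and the other by fixing one factor.

### 4.1. The limit of adaptive sampling

**Lemma 1.** *If $R_{\rm ad}(k,\sigma)<r^2$, then*

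$$H(\mathcal F,5r)\le H(\mathcal F,10r)+C\Big(1+\min\big\{r\sqrt k/\sigma,\ k\log(1+r/\sigma)\big\}\Big).$$

*Proof.* Consider a ball of radius $10r$ with center $f_0$. Let $T$ be a maximal set of points of $\mathcal F$ in this ball with mutual distances exceeding $5r$. It suffices to bound $\log|T|$.

Draw $f$ uniformly from $T$. The point of $T$ nearest to $\hat f$ is wrong with probability at most $4/25$. Fano's inequality gives $\log|T|\le C(1+I)$, where $I$ is the mutual information between $f$ and the data.

Given the seed and the past, $y_j$ has variance at most $\sigma^2+100r^2$. Hence $I\le\frac k2\log(1+100r^2/\sigma^2)$.

For the other bound we use Gaussian smoothing, as in [14]. Let $Z$ be standard Gaussian in the span of $T-f_0$, and let $\nu_f$ be the law of $f+sZ$. Put $\mathbb Q=\int\mathbb P_g\,\nu_{f_0}(dg)$. The joint laws $\nu_f(dg)\mathbb P_f$ and $\nu_{f_0}(dg)\mathbb P_g$ have data marginals $\mathbb P_f$ and $\mathbb Q$. Data processing and (3) therefore give

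$$D(\mathbb P_f\|\mathbb Q)\le D(\nu_f\|\nu_{f_0})+\int D(\mathbb P_f\|\mathbb P_g)\,\nu_f(dg)\le\frac{100r^2}{2s^2}+\frac{ks^2}{2\sigma^2}.$$

Since $I\le\max_{f\in T}D(\mathbb P_f\|\mathbb Q)$, optimizing $s$ yields $I\le10r\sqrt k/\sigma$. ∎

A convex class contains a segment, so (4) with $\Delta=\sigma_k/(2\sqrt k)$ gives $a\le\tau$. Let $0<c<a$. For small $r$, Lemma 1 applies with $k=\lceil r^{-2/c}\rceil$ and $\sigma=\sigma_k$. Summing over dyadic $r$ shows that the entropy exponent satisfies

$$\gamma\le\min\{\tau/c-1,\ 2/c\}.$$

This says that $c\le A(\gamma)$. Hence $a\le A(\gamma)$.

### 4.2. Analysis of the algorithm

**Lemma 2.** *For a suitable constant $C_1$, we have $h_i\le C2^{-qi}r^{-\gamma}$ for all $i$.*

*Proof.* For $i=0$ this follows from (1), provided $C_1\ge1$. Let $i\ge1$, $n=2^id$ and $\epsilon=n^{-1/\gamma}$. By (1), $H(K_i,3\epsilon)\le2C_0n$. Then (2) with $t=1$ gives $H(E_i,3\epsilon)\le Cn$.

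Let $\lambda$ be the shortest of the $n/2$ longest semiaxes of $E_i$. The ellipsoid contains an $(n/2)$-dimensional ball of radius $\lambda$. Comparing volumes gives $(\lambda/3\epsilon)^{n/2}\le e^{Cn}$, so $\lambda\le C_1\epsilon$.

It follows that $\Pi_iE_i\subset C_1\epsilon\,\mathbb B_{W_i}$. Since $\Pi_i\mathcal F$ lies in a translate of $\Pi_iK_i$, projecting the covers in (2) gives

$$H(\Pi_i\mathcal F,\,C_1t\epsilon)\le c_p\,n\,t^{-p},\qquad t\ge1.$$

Take $t=2^{i(1/\gamma-\delta)}$. Then $t\epsilon\le2^{-\delta i}r$, and $nt^{-p}\le2r^{-\gamma}2^{-qi}$ because $1-p/\gamma+p\delta\le-q$. ∎

We will also use a consequence of convexity. Suppose that $S$ is convex and $H(S,\rho)=h$. Covering a segment shows that $\operatorname{diam}S\le2\rho e^h$. Thus every center $t$ of a minimal $\rho$-cover satisfies

$$\|t-x\|\le3\rho e^h\quad\text{for all }x\in S.\tag{6}$$

The next lemma is a version of the least squares bound of Haupt and Nowak [2].

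**Lemma 3.** *The estimate of $\Pi_if$ has mean square error at most $90r_i^2$.*

*Proof.* Put $x=\Pi_if$ and $v=d_i\sigma^2$. After rescaling, a sample is $\langle\xi,x\rangle+\eta$, where $\xi$ has independent signs as coordinates and $\eta\sim N(0,v)$.

Choose a center $t_0$ within $r_i$ of $x$, and let $t$ be a center with $\Delta=\|t-t_0\|\ge8r_i$. Set $X=\langle\xi,t-t_0\rangle$ and $V=\langle\xi,x-t_0\rangle$. The squared residual at $t_0$ minus that at $t$ is

$$Z=2X(V+\eta)-X^2.$$

Let $\lambda=1/(8(v+\Delta^2))$. Integrate over $\eta$, use $2XV\le X^2/4+4V^2$, and apply Cauchy–Schwarz. This gives

$$\mathbb Ee^{\lambda Z}\le\mathbb Ee^{-\lambda X^2/2+4\lambda V^2}\le\big(\mathbb Ee^{-\lambda X^2}\ \mathbb Ee^{8\lambda V^2}\big)^{1/2}.$$

Even moments of Rademacher sums are at most the corresponding Gaussian moments. Therefore

$$\mathbb Ee^{-\lambda X^2}\le1-\lambda\Delta^2+\tfrac32\lambda^2\Delta^4\le e^{-\lambda\Delta^2/2},$$

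$$\mathbb Ee^{8\lambda V^2}\le(1-16\lambda r_i^2)^{-1/2}\le e^{16\lambda r_i^2}\le e^{\lambda\Delta^2/4}.$$

So $t$ fits at least as well as $t_0$ with probability at most $e^{-m_i\lambda\Delta^2/8}\le e^{-3h_i}$. By a union bound, the error exceeds $9r_i$ with probability at most $e^{-2h_i}$. By (6), that event contributes at most $9r_i^2$ to the mean square error. ∎

The total risk is thus at most $r^2+90\sum_ir_i^2\le Cr^2$.

Each $h_i$ is either zero or at least $\log2$, so rounding up in $m_i$ costs only a constant factor. Lemma 2 gives

$$m_i\le C\Big(2^{-qi}r^{-\gamma}+\sigma^2r^{-2-2\gamma}\,2^{\,i(2-2/\gamma+5\delta)}\Big).\tag{7}$$

It also shows that $m_i=0$ unless $2^i\le Cr^{-\gamma/q}$.

If $\gamma<1$, choose $\delta$ so that $2-2/\gamma+5\delta<0$. Then

$$\sum_i m_i\le C(r^{-\gamma}+\sigma^2r^{-2-2\gamma}).$$

Taking $r^2$ to be a large constant times the bracket in (ii) proves (ii). If this makes $r\ge1$, no samples are needed, since (1) bounds the radius of $\mathcal F$.

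If $1\le\gamma<2$, summing (7) gives $C(r^{-\gamma}+\sigma^2r^{-v})$ samples, where

$$v=2+2\gamma+\frac\gamma q\Big(2-\frac2\gamma+5\delta\Big)\longrightarrow\frac4{2-\gamma}\qquad(\delta\to0).$$

In both cases (5) gives $b\ge B(\gamma)$. Letting $\gamma$ decrease to the entropy exponent completes (i). For entropy exponents of at least $2$, the lower bound is zero and needs no proof.

### 4.3. Classes that attain both bounds

Let $\mathcal Q_\gamma=\{x:|x_i|\le i^{-1/2-1/\gamma}\text{ for all }i\}$. Sampling its first $\lceil r^{-\gamma}\rceil$ coordinates and using (5) gives $b\ge A(\gamma)$. A volume comparison in the first $n$ coordinates gives $H(\mathcal Q_\gamma,cn^{-1/\gamma})\ge n$ for some $c>0$. By (i), its entropy exponent is $\gamma$ and $a=b=A(\gamma)$. This proves (iii) for $\gamma\le1$.

For larger $\gamma$ we use trees. The construction draws on Novak's convex set of tree-ordered sequences, described in [10, Section 6.1], and on adaptive tree search [6].

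Take a complete binary tree with $N=2^\ell$ leaves. Let $T(\rho,\ell)$ consist of the pairs $(u,v)$ with these properties:

- $u$ assigns a nonnegative value to each node, at most $\rho$ at the root;
- the value at an internal node is the sum of the values at its children;
- $v$ is indexed by the leaves, and $|v_i|\le u_i$.

This is a convex set in $\mathbb R^{3N-1}$. Its elements have coordinates bounded by $\rho$ and $\ell_1$ norm at most $(\ell+2)\rho$. For $1<\gamma\le2$, define the compact convex class

$$\mathcal T_\gamma=\prod_{j\ge1}T(2^{-j},\ell_j),\qquad \ell_j=\begin{cases}\lceil2\gamma j/(2-\gamma)\rceil,&\gamma<2,\\ j^2,&\gamma=2.\end{cases}$$

*Adaptive upper bound.* Estimate the factors with $\rho<r$ by zero, at total squared error $\tilde O(r^2)$. There are $O(\log(1/r))$ other factors. In each one put $\theta=r^2/\rho$, and regard $v_i$ as the only child of leaf $i$.

To *visit* a coordinate, average $\lceil L\sigma^2/\theta^2\rceil$ point samples of it, where $L=C\log(1/r)$. Visit the root, and visit the children of every visited node whose estimate is at least $3\theta/4$. Allow at most $1+4(\ell+1)\rho/\theta$ visits. Set unvisited coordinates to zero and project the result onto $T(\rho,\ell)$.

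For large $C$, with probability at least $1-r^2$ all the averages are accurate to $\theta/4$. On this event, at most $2\rho/\theta$ nodes are expanded on each level, so the search finishes within the allowance. Every unvisited coordinate is then smaller than $\theta$ in absolute value. The squared error is therefore at most $C(\ell+2)\rho\theta=\tilde O(r^2)$. Because of the projection, the complementary event contributes $\tilde O(r^2)$ as well.

Alternatively, we can sample all the coordinates. The cheaper method uses $\tilde O(n+\sigma^2n^2/r^2)$ samples, where

$$n=\min\{\rho^2/r^2,\,N\}\le(\rho^2/r^2)^{\gamma/2}N^{1-\gamma/2}\le2r^{-\gamma}.$$

By (5), $a\ge A(\gamma)$.

*Non-adaptive lower bound.* Fix a non-adaptive scheme and one factor. For some leaf $i$, the coordinate vector $e$ of $v_i$ satisfies $\langle Me,e\rangle\le k/N$. Consider the two signals with $u=\rho$ on the path to $i$, with $v_i=\pm\rho$, and with all other coordinates zero. By (3) and (4), the risk at noise level $\sigma_k$ is at least $\rho^2/4$ whenever $k^\tau\le N/(4\rho^2)$. Letting $j\to\infty$ gives $b\le\tau(1-\gamma/2)$.

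For any $\gamma>1$, now take $\mathcal T_{\min(\gamma,2)}\times\mathcal Q_\gamma$. It has $a=A(\gamma)$ and $b\le B(\gamma)$. Its entropy exponent is at least $\gamma$ because of the second factor, and at most $\gamma$ by (i). Part (i) then gives $b=B(\gamma)$. ∎

## 5. PROOF OF THEOREM 2

Throughout this section $\sigma=\tau=1$. Suppose that $R_{\rm ad}(k,1)=O(k^{-\alpha})$ with $0<\alpha<1$. Apply Lemma 1 with $k=\lceil Cr^{-2/\alpha}\rceil$ and sum over dyadic $r$. This proves (1) with

$$\gamma=1/\alpha-1.\tag{8}$$

The last assertion of Theorem 2 now follows from Theorem 1(ii). The inequality $b\ge\psi_c(a)$ follows from Theorem 1(i), since $B$ is nonincreasing and $\psi_c(a)=B(1/a-1)$.

### 5.1. What symmetry adds

On a symmetric class, running an adaptive scheme on pure noise produces a useful fixed design. We combine that design with pairwise tests in the manner of Birgé [15].

**Lemma 4.** *Let $\mathcal F$ be symmetric and convex, with $R_{\rm ad}(k,1)<r^2\le1/32$. Let $\Pi$ be an orthogonal projection and $h=H(\Pi\mathcal F,r)$. Then $k\lceil12h\rceil$ non-adaptive samples suffice to estimate $\Pi f$ with mean square error at most $130r^2$.*

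*Proof.* Take an adaptive scheme with risk below $r^2$, and let $M_0$ be its operator at the zero signal. By (3) and (4), $\langle M_0f,f\rangle>1$ for every $f\in\mathcal F$ of norm $4r$.

Form a design $\Phi$ from an orthonormal eigenbasis of $M_0$, using each vector $\lfloor\mu\rfloor$ times, where $\mu$ is its eigenvalue. There are at most $k$ rows, and $\Phi^T\Phi\succeq M_0-\mathrm{Id}$. Thus $\|\Phi f\|^2\ge1-16r^2\ge1/2$ for the same $f$. By symmetry, convexity and scaling,

$$f,g\in\mathcal F,\quad\|f-g\|\ge8r\quad\Longrightarrow\quad\|\Phi(f-g)\|\ge\sqrt2.$$

Repeat $\Phi$ a total of $m=\lceil12h\rceil$ times and average. For each center $t$ of a minimal $r$-cover of $\Pi\mathcal F$, define the compact convex set

$$G_t=\{\Phi f:\ f\in\mathcal F,\ \|\Pi f-t\|\le r\}.$$

If $\|t-t'\|\ge10r$, then $G_t$ and $G_{t'}$ are separated by a slab of width $\sqrt2$. The middle hyperplane gives a test between them with error probability at most $e^{-m/4}\le e^{-3h}$.

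Output a center that wins all its tests, or any center if none does. A fixed center $t_0$ within $r$ of $\Pi f$ wins all its tests with probability at least $1-e^{-2h}$. In that case the output is within $10r$ of $t_0$. By (6), the mean square error is at most $121r^2+9r^2$. ∎

We now prove $b\ge\psi_s(a)$ for $a\le1/2$. Take $\alpha<a$ close to $a$, with $\gamma$ as in (8). Lemma 4 applies with $k=O(r^{-2-2\gamma})$.

Taking $\Pi=\mathrm{Id}$ uses $O(r^{-2-3\gamma})$ samples. Hence

$$b\ge\frac2{2+3\gamma}=\frac{2\alpha}{3-\alpha}.$$

If $a>1/3$, we may assume $1<\gamma<2$ and combine the two designs. Choose $I$ with $2^I\asymp r^{-\gamma}$, and take $J\ge I$ in Section 3. Use Rademacher samples in $W_0,\dots,W_I$. By (7), this costs $O(r^{-4\gamma-5\gamma\delta})$ samples.

For the remainder, put $\Pi=\mathrm{Id}-\sum_{i\le I}\Pi_i$. Taking the product of the covers for $i>I$ gives

$$H(\Pi\mathcal F,Cr)\le\sum_{i>I}h_i\le C2^{-qI}r^{-\gamma}\le Cr^{2-2\gamma-3\gamma\delta}.$$

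Lemma 4, at accuracy $Cr$, estimates $\Pi f$ with $O(r^{-4\gamma-3\gamma\delta})$ samples. Letting $\delta\to0$ yields

$$b\ge\frac1{2\gamma}=\frac{\alpha}{2-2\alpha}.$$

Now let $\alpha\uparrow a$ in both bounds.

### 5.2. Symmetric classes that attain the bound

We use mixed-norm balls. Block structure has been used to separate adaptive from non-adaptive methods in other models [16, 17].

Fix $\gamma>1$ and let $\kappa=\min\{2\gamma-2,\gamma\}$. For $\rho=2^{-j}$, put $m=\lceil\rho^{-\kappa}\rceil$ and $N=\lceil\rho^{\kappa-2\gamma}\rceil$. Let $\mathcal S_\gamma$ be the product over $j\ge1$ of the sets

$$\Big\{(x_1,\dots,x_N)\in(\mathbb R^m)^N:\ \sum_i\|x_i\|\le\rho\Big\}.$$

*Adaptive upper bound.* Again only factors with $\rho\ge r$ need samples. Put $\theta=r^2/\rho$. In block $i$, draw a vector of signs $\xi$ and repeat the measurement $\xi/\sqrt m$ a total of $\lceil100m/\theta^2\rceil$ times. Averaging and rescaling gives

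$$Z=\langle\xi,x_i\rangle+\zeta,$$

where $\zeta$ is an independent centered Gaussian with variance at most $\theta^2/100$.

We have $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. If $\|x_i\|\ge\theta$, the Paley–Zygmund inequality gives $\Pr(Z^2>\theta^2/2)\ge1/12$. If $\|x_i\|\le\theta/10$, Markov's inequality bounds this probability by $1/25$.

Generate $C\log(1/r)$ independent copies of $Z$ in each block. Select a block if $Z^2>\theta^2/2$ for more than a fraction $1/16$ of its copies. By Hoeffding's inequality, with probability at least $1-r^2$ every block of norm at least $\theta$ is selected and no block of norm at most $\theta/10$ is selected.

If more than $10\rho/\theta$ blocks are selected, output zero. Otherwise estimate the selected coordinates to mean square error $r^2$ from fresh point samples, and set the others to zero. On the good event, the omitted blocks contribute at most $\rho\theta=r^2$. On the bad event, the conditional risk is at most $\rho^2+r^2$. The risk in this factor is therefore $O(r^2)$.

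Selection costs

$$\tilde O(Nm/\theta^2)=\tilde O(\rho^{2-2\gamma}r^{-4})\le\tilde O(r^{-2-2\gamma})$$

samples. The second stage involves at most $10m\min\{\rho^2/r^2,N\}$ coordinates, and this number is $O(r^{-\gamma})$. For $\gamma\ge2$, use the first term of the minimum and $\rho\ge r$. For $\gamma<2$, bound the minimum by $(\rho^2/r^2)^{\gamma/2}N^{1-\gamma/2}$. The second stage thus costs $O(r^{-2-2\gamma})$, and $a\ge1/(1+\gamma)$.

*Non-adaptive lower bound.* We use Assouad's argument, as in [5]. In some block of a given factor, the diagonal entries of $M$ sum to at most $k/N$. At least half of these entries are at most $2k/(Nm)$.

Give that block independent coordinates $\pm\rho/\sqrt m$, and set everything else to zero. If $k\le Nm^2/(8\rho^2)$, flipping a coordinate with such a small diagonal entry has divergence at most $1/2$. Sum (4) over these coordinates and average over the signs. The risk is at least $\rho^2/8$. Since $Nm^2/\rho^2\ge\rho^{-2-2\gamma-\kappa}$, we obtain

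$$b\le\frac2{2+2\gamma+\kappa}=\psi_s\Big(\frac1{1+\gamma}\Big).$$

By Section 5.1, the class $\mathcal S_\gamma\times\mathcal Q_\gamma$ therefore has exponents exactly $(a',\psi_s(a'))$, where $a'=1/(1+\gamma)$. Theorem 1(iii) supplies the corresponding classes for $\psi_c$.

It remains to realize the intermediate pairs. Let $\psi$ be either function and suppose $\psi(a)\le b\le a$. If $b=a$, use $\mathcal Q_{1/a-1}$. Otherwise choose $a'\in[a,1/2)$ with $\psi(a')=b$. The product of the extremal class for $a'$ with $\mathcal Q_{1/a-1}$ has exponents $(a,b)$. ∎

## 6. EXAMPLES

The closed convex hull of the step functions of [4], viewed in $L^2[0,1]$, is the class of nondecreasing functions with values in $[-1,1]$. Its entropy exponent is $1$ [18]. Theorem 1 gives $a=b=\min\{2,\tau/2\}$, so feedback does not improve the exponent for monotone signals at any polynomial SNR.

Uniformly bounded convex functions on $[0,1]^d$ have $\gamma=d/2$ [19]. CS has the optimal exponent at every SNR for $d\le2$, and whenever $\tau\ge16/3$ for $d=3$. At fixed noise the common exponent is $2/3$ for $d=1$ and $1/2$ for $d=2$.

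Convexity of the class cannot be dropped. In each factor of $\mathcal T_2$, keep only zero and the single-path signals used in Section 4.3. The resulting class has entropy exponent zero, and the same lower bound gives $b=0$. Following the path in a factor takes only $\tilde O(1+\sigma^2/\rho^2)$ point samples, so $a\ge\tau$.

## 7. CONCLUSIONS

Non-adaptive random projections attain the optimal exponent at every polynomial SNR on every convex class with entropy exponent at most one. For larger classes we have found the exact SNR that guarantees this, and the largest loss below it. At fixed noise we have also found exactly how much symmetry reduces the loss. The corresponding region for symmetric classes with $\tau>1$ is not determined here. Our designs and estimators use ellipsoids and covers of the class, and we make no claim of computational efficiency.
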